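\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\capp}{\operatorname{cap}}

\title{A Short Convergence Proof for the Link-Reversal Algorithm\\ of Loop-Free Backpressure Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rai, Li, Paschos and Modiano route a single commodity over a directed acyclic graph (DAG), and repeatedly reverse the links that enter the set of overloaded nodes. Their main theorem concerns a fixed network in which the routing lexicographically minimizes the queue growth rates. It states that, for any feasible demand, a DAG supporting the demand is reached in finitely many iterations.

We give a short, self-contained proof of this theorem. We fix one maximum flow of the undirected network, and show that each iteration reduces the amount of this flow that runs against the link directions. The proof uses neither the theory of optimal overload vectors nor the max-flow min-cut theorem. Combined with standard results, the same inequality shows that in this model $O(|N||E|\log|E|)$ iterations suffice on a network with $|N|$ nodes and $|E|$ links, whatever the capacities.
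\end{abstract}

\section{Introduction}

Backpressure routing \cite{TE} achieves maximum throughput, but it lets packets travel around loops. Confining the packets to a directed acyclic graph (DAG) removes the loops, at the risk of losing throughput. Rai, Li, Paschos and Modiano \cite{RLPM} recover the throughput with a local rule: reverse each link that enters an overloaded node from a node that is not overloaded. Their main theorem \cite[Theorem~1]{RLPM} says that, under lexicographically optimal routing of a single commodity, this rule finds a DAG for any feasible demand.\footnote{All statement numbers and comparisons refer to the arXiv version of \cite{RLPM}.} In this paper we derive the theorem directly from the definitions.

The proof in \cite{RLPM}, which is the only one known to us, measures progress by the lexicographically smallest overload vector. It takes from Georgiadis and Tassiulas \cite{GT} the facts that this vector is unique, maximizes throughput, and is characterized by conditions on the links (Lemma~1 of \cite{RLPM}). It then shows that the overloaded nodes form a minimum cut (Lemma~7), that some link can be reversed (Lemma~2), and that the optimal vector of the new DAG is smaller than that of the old one (Lemma~4).

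We measure progress by one real number. Fix a maximum flow of the undirected network, and add up how much of it travels against the current link directions. This flow crosses every cut with its full value. If the links leaving a cut cannot carry that value, the remainder must cross on links that point the wrong way, and reversing those links lowers the total. All that we need to know about the overloaded nodes is therefore that their outgoing capacity is below the demand.

Link reversal goes back to Gafni and Bertsekas \cite{GB}, whose algorithms restore connectivity; their running time is analyzed in \cite{BT,CFWW}. Measuring progress against a fixed solution that the algorithm does not know is also an old idea, familiar from the perceptron convergence proof \cite{Nov}. The closest instance that we know is due to Brodal and Fagerberg \cite{BF}. They analyze edge reversals at vertices of large outdegree by counting the edges that disagree with a reference orientation. Our argument has a flow in place of the reference orientation, and a cut in place of the vertex.

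Our contributions, all for the single-commodity fluid model of \cite{RLPM} with a fixed topology and lexicographically optimal routing, are the following.
\begin{itemize}
\item We prove the main theorem of \cite{RLPM}, for arbitrary real capacities and any initial DAG, from two short lemmas and no outside results (Theorem~\ref{thm:main}).
\item We use the same potential to recover the result of \cite{RLPM} for infeasible demands (Theorem~\ref{thm:outside}).
\item We improve the iteration bound of \cite{RLPM}, which its authors conjectured not to be tight. Its linear dependence on the max-flow becomes logarithmic, and we also obtain a polynomial bound that does not involve the capacities (Theorem~\ref{thm:complexity}).
\end{itemize}

\section{System Model and Definitions}

\subsection{Network model}

Let $G=(N,E)$ be a finite undirected graph with real link capacities $c_{ij}=c_{ji}\ge 0$. Traffic enters at a source $s$ at rate $\lambda\ge0$ and leaves at a destination $d\ne s$. We identify a \emph{cut} with its source side, which is a set $A\subset N$ with $s\in A$ and $d\notin A$.

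A \emph{flow} in $G$ assigns to each link numbers $g_{ij}=-g_{ji}$ with $|g_{ij}|\le c_{ij}$, so that $\sum_j g_{nj}=0$ for $n\ne s,d$. Its value is $\sum_j g_{sj}$, and the largest possible value is denoted by $f^{\max}$. If $g$ is a maximum flow, then adding the net outflows of the nodes of a cut $A$ gives
\begin{equation}\label{eq:across}
\sum_{\{i,j\}\in E:\ i\in A,\ j\notin A} g_{ij}=f^{\max}.
\end{equation}

At iteration $k$ every link has one direction, and the resulting directed graph is $D_k=(N,E_k)$. We write
\[
\capp_k(A)=\sum_{(i,j)\in E_k:\ i\in A,\ j\notin A}c_{ij}
\]
for the capacity leaving $A$. A flow of $D_k$ is a flow that is nonnegative on each $(i,j)\in E_k$, and $f_k^{\max}$ is the largest value of such a flow. We say that $D_k$ \emph{supports} $\lambda$ if $f_k^{\max}\ge\lambda$.

\subsection{Flow equations}

A \emph{flow allocation} on $D_k$ consists of rates $0\le f_{ij}\le c_{ij}$, for $(i,j)\in E_k$, such that the queue growth rates
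\begin{equation}\label{eq:balance}
q_n=1_{[n=s]}\lambda+\sum_{i:(i,n)\in E_k}f_{in}-\sum_{j:(n,j)\in E_k}f_{nj},\qquad n\ne d,
\end{equation}
are nonnegative. We set $q_d=0$ and call $\bm q=(q_n)_{n\in N}$ the \emph{overload vector}. An allocation with $\bm q=\bm 0$ is a flow of $D_k$ of value $\lambda$.

Two overload vectors are compared by sorting each in decreasing order and looking at the first position where they differ. Throughout the paper we make the assumption of \cite[Theorem~1]{RLPM}: at each iteration $k$, the routing policy induces an overload vector $\bm q_k^{\min}$ that is smallest in this lexicographic order. The nodes at which $\bm q_k^{\min}$ is positive are \emph{overloaded}, and they form the set $A_k$.

\section{The Link-Reversal Algorithm}

The algorithm of \cite{RLPM} starts from an arbitrary acyclic orientation $D_0$ of $G$. It obtains $D_{k+1}$ from $D_k$ by reversing all links that enter $A_k$.

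As observed in \cite{RLPM}, every $D_k$ is a DAG. Indeed, no link of $D_{k+1}$ enters $A_k$, so a directed cycle of $D_{k+1}$ would lie entirely inside or entirely outside $A_k$. It would then be a directed cycle of $D_k$.

\subsection{Overload detection}

We first show that the overloaded nodes form a bottleneck. This is a small part of what is established in \cite{GT} and \cite[Lemma~7]{RLPM}, and it follows from changing the rate on a single link.

\begin{lemma}\label{lem:bottleneck}
If $A_k$ is nonempty, then it is a cut and $\capp_k(A_k)<\lambda$.
\end{lemma}

\begin{proof}
Let $(f_{ij})$ induce $\bm q=\bm q_k^{\min}$. We claim that the links leaving $A_k$ are full and the links entering $A_k$ are idle. Otherwise, for some $i\in A_k$ and $j\notin A_k$, we can raise $f_{ij}$ or lower $f_{ji}$ by a small $\epsilon\in(0,q_i)$. This replaces the pair $(q_i,q_j)=(q_i,0)$ by $(q_i-\epsilon,\epsilon)$, or by $(q_i-\epsilon,0)$ if $j=d$, and changes no other component. Both new entries lie in $[0,q_i)$, so the new vector is feasible and lexicographically smaller, a contradiction.

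Since $d\notin A_k$, we may add \eqref{eq:balance} over $A_k$, and the claim gives
\begin{equation}\label{eq:total}
0<\sum_{n\in A_k}q_n=1_{[s\in A_k]}\lambda-\capp_k(A_k).
\end{equation}
This forces both $s\in A_k$ and $\capp_k(A_k)<\lambda$.
\end{proof}

\subsection{Link reversal}

Fix a maximum flow $g$ of $G$, and write $x^+=\max\{x,0\}$. The \emph{counterflow} of $D_k$ is the amount of $g$ that runs against its links:
\[
W_k=\sum_{(j,i)\in E_k}g_{ij}^+ .
\]
The flow $g$ appears only in the analysis. The next lemma shows that a reversal lowers the counterflow by at least the capacity that the cut was missing.

\begin{lemma}\label{lem:drop}
If $A_k$ is a cut, then $W_k-W_{k+1}\ge f^{\max}-\capp_k(A_k)$.
\end{lemma}

\begin{proof}
Turning $(j,i)$ into $(i,j)$ lowers the counterflow by the signed amount $g_{ij}^+-g_{ji}^+=g_{ij}$. Hence, with both sums restricted to $i\in A_k$ and $j\notin A_k$,
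\[
W_k-W_{k+1}
=\sum_{(j,i)\in E_k}g_{ij}
=f^{\max}-\sum_{(i,j)\in E_k}g_{ij}
\ge f^{\max}-\capp_k(A_k).
\]
The second equality is \eqref{eq:across}, and the inequality is $g_{ij}\le c_{ij}$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{RLPM}}]\label{thm:main}
Let $\lambda\le f^{\max}$, and let the routing policy induce $\bm q_k^{\min}$ at each iteration $k$. From any initial DAG, the link-reversal algorithm reaches a DAG that supports $\lambda$ after finitely many iterations.
\end{theorem}

\begin{proof}
If $D_k$ does not support $\lambda$, then $\bm q_k^{\min}\ne\bm 0$. By Lemma~\ref{lem:bottleneck}, $A_k$ is a cut with $\capp_k(A_k)<\lambda\le f^{\max}$, so $W_{k+1}<W_k$ by Lemma~\ref{lem:drop}. This cannot happen for every $k$, because $W_k$ is determined by $D_k$ and $G$ has finitely many orientations.
\end{proof}

This completes the proof of the main theorem. Note that the proof of Lemma~\ref{lem:drop} does not use how $A_k$ was chosen. The conclusion therefore holds for any detection rule that returns some cut of capacity below $\lambda$ whenever $\lambda$ is not supported. The cut does not have to be a minimum cut.

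As an illustration, take the six-node network simulated in \cite{RLPM}, with $\lambda=f^{\max}=15$. Its capacities are $c_{s2}=c_{3d}=15$, $c_{14}=10$ and $c_{s1}=c_{12}=c_{23}=c_{34}=c_{4d}=5$. Let $g$ send five units along each of the paths $(s,2,3,d)$, $(s,1,4,d)$ and $(s,2,1,4,3,d)$. Let $D_0$ direct each link from the earlier to the later node in the list $d,4,3,1,2,s$. The algorithm runs as follows, with equality in Lemma~\ref{lem:drop} at every step.
\[
\begin{array}{c|ccccc}
k&0&1&2&3&4\\ \hline
A_k&\{s\}&\{s,1,2\}&\{s,1,2,3,4\}&\{s,2\}&\emptyset\\
\capp_k(A_k)&0&0&0&10&\\
W_k&50&35&20&5&0
\end{array}
\]

\subsection{Arrivals outside the stability region}

From here on we also use the max-flow min-cut theorem \cite{FF}: in $G$ and in each $D_k$, the max-flow equals the smallest capacity of a cut. Let $\Delta_k=f^{\max}-f_k^{\max}$ be the throughput lost by restricting the routing to $D_k$.

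\begin{lemma}\label{lem:gap}
If $f_k^{\max}<\lambda$, then $W_k-W_{k+1}\ge\Delta_k$.
\end{lemma}

\begin{proof}
Here $\bm q=\bm q_k^{\min}$ is nonzero, so $A_k$ is a cut by Lemma~\ref{lem:bottleneck}. Adding \eqref{eq:balance} over any cut $B$, and then using \eqref{eq:total}, gives
\[
\capp_k(B)\ge\lambda-\sum_{n\in B}q_n\ge\lambda-\sum_{n\in A_k}q_n=\capp_k(A_k).
\]
Thus $\capp_k(A_k)=f_k^{\max}$, and Lemma~\ref{lem:drop} gives the claim.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{RLPM}}]\label{thm:outside}
Let $\lambda>f^{\max}$, and let the routing policy induce $\bm q_k^{\min}$ at each iteration $k$. The link-reversal algorithm reaches a DAG with max-flow $f^{\max}$ after finitely many iterations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, the counterflow strictly decreases as long as $\Delta_k>0$, and it takes only finitely many values.
\end{proof}

\section{Complexity Analysis}

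Let $K$ be the first index with $f_K^{\max}\ge\min\{\lambda,f^{\max}\}$. For a feasible demand, the algorithm stops at $D_K$, since the zero overload vector is then attainable. Assume $f^{\max}>0$, as otherwise $K=0$. Let $\delta$ be the least positive difference between the total capacities of two sets of links; in particular $\delta\le f^{\max}$. The bound of \cite[Theorem~4]{RLPM} is $K\le\lceil |N|f^{\max}/\delta\rceil$.

Lemma~\ref{lem:gap} holds for every maximum flow $g$. To improve the bound, we choose $g$ to suit the current DAG.

\begin{lemma}\label{lem:near}
For each $k$ there is a maximum flow $g$ of $G$ for which $W_k\le(|N|-1)\Delta_k$.
\end{lemma}

\begin{proof}
Let $h$ and $g^*$ be maximum flows of $D_k$ and of $G$, respectively. The difference $g^*-h$ is conserved outside $\{s,d\}$ and has value $\Delta_k\ge0$. By flow decomposition \cite[Section~3.5]{AMO}, it is a sum of flows on cycles and on simple $s$--$d$ paths, where the paths have total value $\Delta_k$ and each link is used only in the direction in which $g^*-h$ is positive.

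Let $p$ be the sum of the path flows, and put $g=h+p$. Each $g_{ij}$ lies between $h_{ij}$ and $g^*_{ij}$, so $g$ respects the capacities, and its value is $f^{\max}$. For $(j,i)\in E_k$ we have $h_{ij}\le0$, and hence $g_{ij}^+\le|p_{ij}|$. A simple path has at most $|N|-1$ links, so these terms add up to at most $(|N|-1)\Delta_k$.
\end{proof}

The rest is a geometric improvement argument of the kind used for augmenting paths in \cite{EK}. For the second bound below we need a lemma of Goemans, published by Radzik \cite{Rad}, which we quote in the form of \cite[Lemma~3.5]{DKNV}:
\begin{quote}
If $\bm c\in\mathbb R_+^m$ and $\bm x_1,\dots,\bm x_r\in\{-1,0,1\}^m$ satisfy $0<\bm c\cdot\bm x_{i+1}\le\frac12\,\bm c\cdot\bm x_i$ for all $i<r$, then $r=O(m\log m)$.
\end{quote}

\begin{theorem}\label{thm:complexity}
Let $f^{\max}>0$, and let the routing policy induce $\bm q_k^{\min}$ at each iteration $k$. For any demand and any initial DAG,
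\[
K\le\Big\lceil(|N|-1)\Big(1+\ln\frac{f^{\max}}{\delta}\Big)\Big\rceil .
\]
Moreover, $K=O(|N||E|\log|E|)$ for $|E|\ge2$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Put $L=|N|-1$ and $S_k=\sum_{k\le j<K}\Delta_j$, and suppose $K\ge1$. For $k<K$, choose $g$ as in Lemma~\ref{lem:near} and add Lemma~\ref{lem:gap} over the iterations $k,\dots,K-1$. Since $W_K\ge0$, we obtain
\begin{equation}\label{eq:tail}
S_k\le W_k\le L\Delta_k .
\end{equation}
Also, for $k<K$, the number $\Delta_k$ is a positive difference of two cut capacities. It is therefore at least $\delta$, and it is a combination of the link capacities with coefficients in $\{-1,0,1\}$.

By \eqref{eq:tail}, $S_{k+1}=S_k-\Delta_k\le(1-1/L)S_k$ for $k<K$, and $S_0\le Lf^{\max}$. Thus $S_k\le Lf^{\max}e^{-k/L}$ for all $k$. At $t=\lceil L\ln(f^{\max}/\delta)\rceil$ this gives $S_t\le L\delta$, so the sum $S_t$ has at most $L$ terms. Hence $K\le t+L$, which is the first bound.

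If $k+2L<K$, then by \eqref{eq:tail} one of $\Delta_{k+1},\dots,\Delta_{k+2L}$ is at most $\Delta_k/2$. Start at $k=0$ and repeat this step for as long as $k+2L<K$. This selects $r\ge K/(2L)$ positive numbers $\Delta_k$, each at most half the one before. The lemma of Goemans gives $r=O(|E|\log|E|)$, and the second bound follows.
\end{proof}

Since $1+\ln x\le x$, the first bound is never larger than that of \cite{RLPM}. It is attained when $\lambda=1$ and $G$ is a path of unit-capacity links from $s$ to $d$, all initially directed toward $s$. There $f^{\max}=\delta=1$, and each iteration reverses one of the $|N|-1$ links.

\section{Conclusion}

The link-reversal algorithm converges because the overloaded nodes form a cut that is too small, and reversing the links into such a cut brings the DAG closer to every maximum flow of the network. This gives a short proof of the main theorem of \cite{RLPM}, and better bounds on the number of iterations.

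We have worked in the fluid model of that theorem, and have not revisited the separate result of \cite{RLPM} on detecting the overloaded nodes from backpressure queue lengths. Since convergence requires only a cut of insufficient capacity, it would be interesting to know whether simpler detection rules can be used there.

\begin{thebibliography}{99}

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.

\bibitem{BF}
G.~S. Brodal and R.~Fagerberg.
Dynamic representations of sparse graphs.
In \emph{Proc. WADS}, pages 342--351, 1999.

\bibitem{BT}
C.~Busch and S.~Tirthapura.
Analysis of link reversal routing algorithms.
\emph{SIAM J. Comput.}, 35(2):305--326, 2005.

\bibitem{CFWW}
B.~Charron-Bost, M.~F\"ugger, J.~L. Welch, and J.~Widder.
Time complexity of link reversal routing.
\emph{ACM Trans. Algorithms}, 11(3), 2015.

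\bibitem{DKNV}
D.~Dadush, Z.~K. Koh, B.~Natura, and L.~A. V\'egh.
An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems.
arXiv:2004.08634.

\bibitem{EK}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{J. ACM}, 19(2):248--264, 1972.

\bibitem{FF}
L.~R. Ford and D.~R. Fulkerson.
Maximal flow through a network.
\emph{Canad. J. Math.}, 8:399--404, 1956.

\bibitem{GB}
E.~M. Gafni and D.~P. Bertsekas.
Distributed algorithms for generating loop-free routes in networks with frequently changing topology.
\emph{IEEE Trans. Commun.}, 29(1):11--18, 1981.

\bibitem{GT}
L.~Georgiadis and L.~Tassiulas.
Optimal overload response in sensor networks.
\emph{IEEE Trans. Inform. Theory}, 52(6):2684--2696, 2006.

\bibitem{Nov}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proc. Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

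\bibitem{Rad}
T.~Radzik.
Fractional combinatorial optimization.
In \emph{Handbook of Combinatorial Optimization}, volume~1. Kluwer, 1998.

\bibitem{RLPM}
A.~Rai, C.-p. Li, G.~Paschos, and E.~Modiano.
Loop-free backpressure routing using link-reversal algorithms.
In \emph{Proc. ACM MobiHoc}, pages 87--96, 2015. arXiv:1503.06857.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Trans. Automat. Control}, 37(12):1936--1948, 1992.

\end{thebibliography}

\end{document}
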